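# Confidence intervals for extreme quantiles without tail assumptions, on average over the sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for a quantile beyond the data are usually justified by a model for the tail. We show that the model can be dropped if the coverage probability is averaged, with weights $1/n$, over a window of sample sizes. For independent positive observations and levels $\beta_n=n^{-1-o(1)}$ with $n\beta_n\le1$ nonincreasing, we construct a nonrandomized interval whose averaged coverage tends to the nominal level uniformly over all distributions. Under the usual second-order condition, it equals the interval of Gardes and Maistre with probability tending to one. Under mild monotonicity conditions, we characterize the windows for which such a guarantee is possible at a given classical precision. When $\beta_n\sim c/n$, the interval attains the minimax average interval score on every class of distributions whose rescaled tails follow a given ergodic law.

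**Keywords:** Extreme quantiles; distribution-free confidence interval; logarithmic average; calibration.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent positive random variables with distribution $F$, survival function $\bar F$ and tail quantile function $Q(\beta)=\inf\{x:\bar F(x)\le\beta\}$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics. Given $\gamma\in(0,1)$, we look for a confidence interval of level $\gamma$ for $Q(\beta_n)$, where $\beta_n\le1/n$.

Inside the range of the data, Thompson's interval [18] needs no model for $F$. Outside that range, the available methods do. Peng and Qi [15] and Buitendag et al. [1] assume a heavy tail with a second-order condition, and Sasaki and Wang [17] obtain uniform coverage under a bound on the remainder. Müller and Wang [13] and Pasche et al. [14] rely on a max-domain of attraction. Lam and Mottet [12] impose a shape constraint. Gardes and Maistre [7] extend Thompson's approach to heavy tails: they extrapolate from one order statistic, whose Beta law governs the coverage.

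The aim of this paper is to find out how much of Thompson's distribution-free property survives beyond the sample. A shrinking interval cannot be valid for every $F$ at every large $n$ (Theorem 2). However, a distribution that defeats the interval at sample size $n$ reveals this at a larger sample size, when $Q(\beta_n)$ has entered the range of the data. We use this to prevent any distribution from distorting the coverage over a long stretch of sample sizes.

Accordingly, for a sequence $(u_n)$, let
$$\operatorname{Av}_{N}^{N'}u_n=\sum_{N\le n\le N'}\frac{u_n}{n}\Big/\sum_{N\le n\le N'}\frac1n .$$
These weights are natural for extremes: for continuous $F$, the $n$th observation is a record with probability $1/n$. They also appear in almost sure limit theorems for maxima [4].

Under the conditions on deterministic sequences given in Sections 2 and 3, we prove three results.

1. One interval has averaged coverage tending to $\gamma$, uniformly over all $F$, and reduces to the interval of [7] under the assumptions of that paper (Theorem 1).
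2. If the log-length is to be of order $w_n$ under those assumptions, such a guarantee is possible exactly when the log-length of the windows is of larger order than $\log\{1/(n\beta_nw_n^2)\}$ (Corollary 1).
3. For $\beta_n\sim c/n$, the interval is minimax on a family of classes that extends far beyond regular variation (Theorem 3).

To our knowledge, no earlier informative confidence statement beyond the sample holds for all distributions. The guarantee concerns averages, not a single sample size. It is asymptotic, and we make no claim about moderate samples.

Several ingredients are borrowed. Hall and Weissman [10] assess an extrapolation on smaller subsamples. Long-run coverage for arbitrary sequences is the subject of adaptive conformal inference [8], and Drucker [3] shows that arbitrary sequences admit predictions at suitably chosen times. Our update is the kernel method of defensive forecasting [19], in a fixed-point form related to [5]; see [16] for quantiles and [2] for non-crossing quantiles. In those works the outcomes are observed, whereas here they must be inferred from later data. The sceneries of Section 4 are adapted from fractal geometry [6, 11].

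Section 2 gives the construction, Section 3 the lower bound on the windows, and Section 4 the results on length. Proofs are in the Appendix.

## 2 Construction of the confidence interval

The levels $\beta_n$ and the window lengths $\lambda_n>0$ satisfy, for large $n$, the following condition.

**(L)** $n\beta_n$ is nonincreasing and at most $1$; $\lambda_n$ is nondecreasing; $\lambda_n/\log n$ is nonincreasing and at most $1/2$.

A *window* is a range $[N,N']$ with $\log(N'/N)\ge\lambda_N$. We also fix integers $m_n\le k_n$ as follows.

**(T)** $m_n\to\infty$, $\ (m_n/k_n)^{1/2}\log\{m_n/(n\beta_n)\}\to0$, and $\log\{k_n/(n\beta_n)\}=o(\lambda_n)$.

For $\beta_n=c/n$, one may take $m_n=\lceil\log\log n\rceil$, $k_n=\lceil(\log n)^2\rceil$ and $\lambda_n=(\log\log n)^2$. With slower $m_n$ and $k_n$, $\lambda_n$ may tend to infinity as slowly as desired.

We call $F$ *classical* if it satisfies the two conditions of [7].

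**(A.1)** For some $\xi>0$, $\alpha^\xi Q(\alpha)$ has a finite positive limit as $\alpha\to0$.

**(A.2)** For some $\rho<0$ and some $A$ with $|A|$ regularly varying of index $\rho$, and for all $t>0$,
$$\frac{Q(t\alpha)/Q(\alpha)-t^{-\xi}}{A(1/\alpha)}\to t^{-\xi}\,\frac{t^{-\rho}-1}{\rho}\qquad(\alpha\to0).$$

Put $\gamma_1=(1-\gamma)/2$ and $\gamma_2=(1+\gamma)/2$. Let $q_{n,\nu}$ be the $\gamma_\nu$-quantile of the Beta$(m_n+1,n-m_n)$ law. The endpoints proposed by Gardes and Maistre are
$$G_{n,\nu}=X_{n-m_n,n}\Big(\frac{q_{n,\nu}}{\beta_n}\Big)^{\hat\xi_n},\qquad \hat\xi_n=\frac1{k_n}\sum_{i=1}^{k_n}\log\frac{X_{n-i+1,n}}{X_{n-k_n,n}},\qquad \nu=1,2.$$

**Coordinates.** Let $d_n=1+\log\{1/(n\beta_n)\}$ and $\varphi(t)=1/(1+e^{-t})$. The map
$$\varphi_n(x)=\varphi\big(d_n^{-1}\log(x/X_{n,n})\big)$$
sends $[0,\infty]$ onto $[0,1]$. An interval is thus a point of the triangle $\mathcal T=\{a:0\le a_1\le a_2\le1\}$, and the target becomes $T_n=\varphi_n(Q(\beta_n))$.

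The shape of the upper sample is $R_n=(X_{n-i,n}/X_{n,n})_{i\ge1}$, completed by zeros. On the compact space $\mathcal Z=\mathcal T\times[0,1]^{\mathbb N}$, with coordinates $z_1,z_2,\dots$, define the kernel
$$\mathcal K(z,z')=\exp\Big(\sum_{i\ge1}2^{-i}z_iz_i'\Big).$$

**Epochs and blocks.** Starting from a large integer $S$, divide the sample sizes into consecutive *epochs* $e^S\le n<e^{S+L}$, where $L=\lceil\lambda_{\lceil e^S\rceil}\rceil$. Within an epoch, with extrema taken over that epoch, set
$$D=\Big\lceil10\log L+2\max_n\log\frac{k_n}{n\beta_n}\Big\rceil,\qquad m_*=\min_n m_n,\qquad \ell=DL,\qquad n_j=\lceil e^{S+j/L}\rceil\quad(j\in\mathbb Z).$$
*Block* $j$, for $0\le j<L^2$, consists of the sizes $n_j\le n<n_{j+1}$.

Let $\bar F_n$ be the empirical survival function of $X_1,\dots,X_n$. Block $j$ is *regular* if there are rationals $b$ and $\xi\in(0,m_*^{1/4}]$ such that
$$\big|\log\bar F_{n_{j-\ell}}(e^{b+\xi u})+u\big|\le e^{-D}\quad\text{for all }u\in[S-8D,\ S+j/L-6D].\tag{1}$$
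Otherwise it is *irregular*.

**Definition 1** *The interval $I_n=(B_{n,1},B_{n,2}]$ is defined recursively in each epoch. In a regular block, $B_{n,\nu}=G_{n,\nu}$. For an irregular block $j$, let*
$$P_j(a)=\sum_{i\le j-\ell}\mathcal K\big(z^{(i)},(a,R_{n_j})\big)\,v^{(i)}\in\mathbb R^2,$$
*where the sum runs over irregular blocks of the same epoch. Let $a^{(j)}$ be the lexicographically smallest $a\in\mathcal T$ such that*
$$\langle P_j(a),a'-a\rangle\ge0\quad\text{for all }a'\in\mathcal T.\tag{2}$$
*Throughout the block, $B_{n,\nu}=x_\nu:=\varphi_{n_j}^{-1}(a^{(j)}_\nu)$. Finally, $z^{(j)}=(a^{(j)},R_{n_j})$ and*
$$v^{(j)}_\nu=\sum_{n_j\le n<n_{j+1}}\frac1n\Big(\mathbf 1\{\bar F_{n_{j+\ell}}(x_\nu)\le\beta_n\}-\gamma_\nu\Big),\qquad\nu=1,2.$$

The solutions of (2) are the fixed points of $a\mapsto\operatorname{proj}_{\mathcal T}(a-P_j(a))$. They form a nonempty compact set by Brouwer's theorem. The interval $I_n$ depends only on $X_1,\dots,X_n$. Its definition before the first epoch is immaterial.

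The idea is as follows. Condition (1) checks that the visible tail is very close to a Pareto tail. When it is not, $v^{(i)}$ estimates the coverage error made in an earlier block, using a sample about $e^D$ times larger. Condition (2) chooses the next interval so that its error cannot reinforce the errors already recorded.

Write $a_n=(\varphi_n(B_{n,1}),\varphi_n(B_{n,2}))$.

**Theorem 1** *Assume (L) and (T). The limits in (i) and (ii) hold as $N\to\infty$, uniformly over all windows $[N,N']$ and all distributions $F$ on $(0,\infty)$.*

*(i)* $\operatorname{Av}_N^{N'}\mathbb P\{Q(\beta_n)\in I_n\}\to\gamma$.

*(ii) For every continuous $\psi:\mathcal Z\to\mathbb R$ and $\nu=1,2$,*
$$\operatorname{Av}_N^{N'}\mathbb E\big[\psi(a_n,R_n)\big(\mathbf 1\{Q(\beta_n)\le B_{n,\nu}\}-\gamma_\nu\big)\big]\to0.$$

*(iii) If $F$ is classical, then $I_n=(G_{n,1},G_{n,2}]$ with probability tending to one. Moreover, $\mathbb P\{Q(\beta_n)\in I_n\}\to\gamma$ and $\log(B_{n,2}/B_{n,1})=O_{\mathbb P}(m_n^{-1/2})$.*

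Parts (i) and (ii) need neither continuity nor moments. Property (i) alone could be met by an interval that is sometimes $(0,\infty)$ and sometimes empty. Part (ii) excludes this device, because the coverage stays correct when one weights the occasions by the position of the interval and the shape of the sample. The upper bounds of Section 4 all follow from it.

## 3 The shortest possible windows

Let $w_n$ decrease to $0$, and put
$$\Delta_n=\log\frac1{n\beta_nw_n^2}.$$
About $ne^{\Delta_n}$ observations are needed to estimate a probability $\beta_n$ with relative error $w_n$. The next result shows that no procedure can correct itself sooner.

Let $\mathcal C_0$ be the set of continuous distributions with $\bar F(x)=C/(1+x)$ for some $C>0$ and all large $x$. These distributions are classical. The *log-length* of an interval is the logarithm of the ratio of its endpoints.

**Theorem 2** *Assume (L) and $\kappa:=\liminf\lambda_n/\Delta_n<\infty$. Let $J_n$ be intervals, possibly randomized, whose coverage tends to $\gamma$ and whose log-length is $O_{\mathbb P}(w_n)$ under every $F\in\mathcal C_0$. Then there are a continuous $F$ satisfying (A.1) and windows $[N_i,N_i']$, with $N_i\to\infty$, such that*
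$$\limsup_{i\to\infty}\operatorname{Av}_{N_i}^{N_i'}\mathbb P\{Q(\beta_n)\in J_n\}\le\frac{\kappa}{1+\kappa}\,\gamma .$$

**Corollary 1** *Under (L), the following are equivalent.*

*(a) Some sequence of intervals has coverage tending to $\gamma$ and log-length $O_{\mathbb P}(w_n)$ for every classical $F$, and has coverage averaged over windows tending to $\gamma$ for every $F$.*

*(b)* $\lambda_n/\Delta_n\to\infty$.

Taking $\lambda_n$ constant in Theorem 2 shows that averaging cannot be avoided, even under (A.1). Taking $\lambda_n=\frac12\log n$ shows that both $n\beta_n$ and $w_n$ must be $n^{-o(1)}$. Thus the slowly shrinking interval of [7] can be made distribution-free in our sense, whereas an interval that shrinks at a polynomial rate cannot.

## 4 Length of the interval

We measure accuracy by the interval score [9] in the coordinates of Section 2:
$$\operatorname{Sc}(a,T)=a_2-a_1+\frac2{1-\gamma}\operatorname{dist}(T,[a_1,a_2]).$$

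**Proposition 1** *Assume (L) and (T).*

*(i) For every continuous $f:[0,1]^{\mathbb N}\to\mathcal T$, uniformly over windows and distributions,*
$$\operatorname{Av}_N^{N'}\mathbb E\operatorname{Sc}(a_n,T_n)\le\operatorname{Av}_N^{N'}\mathbb E\operatorname{Sc}(f(R_n),T_n)+o(1).$$

*(ii) If $\mathbb EX_1^p<\infty$ for some $p>0$, then*
$$\lim_{M\to\infty}\limsup_{N\to\infty}\operatorname{Av}_2^N\mathbb P\Big\{\max_\nu|\log(B_{n,\nu}/X_{n,n})|>Md_n\Big\}=0.$$

By (ii), the endpoints $0$ and $\infty$ occur with vanishing frequency as soon as one moment is finite. By (i), the interval shrinks whenever rules based on $R_n$ can locate the quantile. For an example, put
$$h(u)=\log Q(e^{-u}).$$

**Corollary 2** *Assume (L), (T) and $n\beta_n\to c>0$. Suppose that, for some $\xi\ge0$ and some Bohr almost periodic function $g$,*
$$h(u+t)-h(u)=\xi t+g(u+t)-g(u)+o(1)\qquad(u\to\infty),$$
*locally uniformly in $t$. Then, for every $\varepsilon>0$, uniformly over windows,*
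$$\operatorname{Av}_N^{N'}\mathbb P\Big\{\max_\nu|\log(B_{n,\nu}/Q(\beta_n))|>\varepsilon\Big\}\to0.$$

The case $g=0$ covers all regularly varying tails, with no second-order condition. Periodic $g$ covers log-periodic tails of unknown period.

We now identify the best possible score in general. Let $H_F$ be the Stieltjes measure of $h$, restricted to $[1,\infty)$. Equip the locally finite measures on $\mathbb R$ with the vague topology and the shifts $\theta_sH=H(\cdot+s)$.

**Definition 2** *A scenery of $F$ is a weak limit point, as $t\to\infty$, of the law of $\theta_sH_F$ with $s$ uniform on $[0,t]$. The class $\mathcal F(\Pi)$ consists of the distributions for which this law converges to $\Pi$.*

Sceneries are stationary. A regularly varying tail has the single scenery concentrated at $\xi$ times Lebesgue measure.

Let $H$ have a stationary law $\Pi$, and write $H(\cdot)$ for a left-continuous primitive of $H$. Let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit Poisson process. Set
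$$R=\Big(e^{H(-\log\Gamma_{i+1})-H(-\log\Gamma_1)}\Big)_{i\ge1},\qquad T=\varphi\Big(\frac{H(-\log c)-H(-\log\Gamma_1)}{1-\log c}\Big),$$
and let
$$V_c(\Pi)=\inf_f\mathbb E\operatorname{Sc}(f(R),T),$$
the infimum being over measurable maps into $\mathcal T$.

**Theorem 3** *Assume (L), (T) and $n\beta_n\to c>0$.*

*(i) If $F$ has a finite moment of some positive order, then it has at least one scenery, and*
$$\limsup_{N\to\infty}\operatorname{Av}_2^N\mathbb E\operatorname{Sc}(a_n,T_n)\le\sup\{V_c(\Pi):\Pi\text{ a scenery of }F\}.$$

*(ii) For every stationary ergodic $\Pi$,*
$$\inf_{(a_n')}\ \sup_{F\in\mathcal F(\Pi)}\ \limsup_{N\to\infty}\operatorname{Av}_2^N\mathbb E\operatorname{Sc}(a_n',T_n)=V_c(\Pi).$$
*The infimum is over all sequences of intervals, possibly randomized and depending on $\Pi$. The interval $I_n$ attains it for all such $\Pi$ simultaneously.*

*(iii) If $\Pi$ is stationary with finite intensity, then $V_c(\Pi)\to0$ as $c\to0$.*

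The value $V_c(\Pi)$ can be positive. Suppose that $H$ has a density taking independent, identically distributed, nondegenerate values on the cells of a uniformly shifted lattice. With positive probability, a whole cell lies to the right of $-\log\Gamma_1$ and to the left of $-\log c$. Its value does not affect $R$, so $T$ is not a function of $R$. No estimator of the quantile is then consistent throughout $\mathcal F(\Pi)$, yet $I_n$ keeps its averaged coverage and is minimax.

## Appendix – Proofs

### Preliminary results

We take $X_i=Q(U_i)$ with independent standard uniform $U_i$, so that $\log X_{n-i+1,n}=h(-\log U_{i,n})$. We use repeatedly that $Q(\beta)\le x$ if and only if $\bar F(x)\le\beta$. The *weight* of a set of sample sizes is the sum of their reciprocals.

**Lemma 1** *Let $M\ge1$ and $0<\varepsilon\le1$. With probability at least $1-C/(M\varepsilon^3)$, where $C$ is universal,*
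$$|\log(\bar F_n(x)/\bar F(x))|\le\varepsilon\quad\text{whenever }\max\{\bar F_n(x),\bar F(x)\}\ge M/n.$$

**Proof** – We have $\bar F_n(x)=\mathbb U(\bar F(x))$, where $\mathbb U(t)=n^{-1}\#\{i\le n:U_i<t\}$. Let $t_i=\min\{1,Me^{i\varepsilon/2}/(3n)\}$ for $i\ge0$. By Chebyshev's inequality,
$$\mathbb P\{|\log(\mathbb U(t_i)/t_i)|>\varepsilon/2\}\le C/(nt_i\varepsilon^2),$$
and this probability is zero if $t_i=1$. The sum over $i$ is $O(M^{-1}\varepsilon^{-3})$. Outside these events, monotonicity gives the bound for all $t\ge t_0$. For $t<t_0$, both $t$ and $\mathbb U(t)$ are below $M/n$. ■

Until the end of the proof of Theorem 1, we work in one epoch and let $S\to\infty$. Unless stated otherwise, all estimates are uniform in $F$.

By (L), $L\le S$, $\lambda_n\le2L$ on the epoch, and the next epoch has log-length at most $3L$. By (T), $L\to\infty$ and $D=o(L)$. Each block has weight at most $2/L$.

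Let $\Omega$ be the event that, for every $0\le j<L^2$, the conclusion of Lemma 1 holds in both of the following cases:

- (a) sample size $n_{j+\ell}$, with $M=L^{10}/3$ and $\varepsilon=L^{-2}$;
- (b) sample size $n_{j-\ell}$, with $M=e^{5D}/2$ and $\varepsilon=e^{-D}/2$.

Then $\mathbb P(\Omega^c)=O(L^{-2})$.

Fix a monomial $\psi$ in the two coordinates of $a$ and the first $K$ ratios, and put
$$Y_n=\psi(a_n,R_n)\big(\mathbf 1\{Q(\beta_n)\le B_{n,\nu}\}-\gamma_\nu\big).$$
Let $\chi_n$ be the indicator that $n$ lies in a regular block.

**Lemma 2** *Uniformly for $N$ in the epoch, $\sum_{e^S\le n\le N}n^{-1}\mathbb E[(1-\chi_n)Y_n]=O(\sqrt{DL})$.*

**Proof** – All sums over $i$ and $j$ are over irregular blocks.

*Step 1: the estimated errors.* We claim that $a^{(j)}-\varepsilon v^{(j)}\in\mathcal T$ for small $\varepsilon>0$. It suffices to check the active constraints.

- If $a^{(j)}_1=0$, then $x_1=0$ and $v_1^{(j)}<0$.
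- If $a^{(j)}_2=1$, then $x_2=\infty$ and $v_2^{(j)}>0$.
- If $a^{(j)}_1=a^{(j)}_2$, then $v_1^{(j)}>v_2^{(j)}$, since $\gamma_1<\gamma_2$.

Hence (2) gives $\langle P_j(a^{(j)}),v^{(j)}\rangle\le0$. In the double sum below, the pairs with $|i-j|\ge\ell$ therefore have a nonpositive total. There are at most $2\ell L^2$ other pairs. Since $\mathcal K\le e$ and $|v^{(j)}|^2\le8/L^2$, for every $J$,
$$\sum_{i,j\le J}\mathcal K(z^{(i)},z^{(j)})\langle v^{(i)},v^{(j)}\rangle\le16e\,DL.$$
Expanding the exponential gives $\mathcal K(z,z')=\sum_\alpha c_\alpha z^\alpha z'^\alpha$, where every monomial occurs with $c_\alpha>0$. The double sum thus equals $\sum_\alpha c_\alpha|\sum_{j\le J}(z^{(j)})^\alpha v^{(j)}|^2$. Keeping only the term of $\psi$,
$$\Big|\sum_{j\le J}\psi(z^{(j)})v^{(j)}\Big|\le C_\psi\sqrt{DL}.\tag{3}$$

*Step 2: the true errors.* For $n$ in block $j$, we have $n_{j+\ell}\beta_n\ge e^{D-1}n\beta_n\ge L^{10}/3$. On $\Omega$, by (a), the indicators of $\bar F_{n_{j+\ell}}(x_\nu)\le\beta_n$ and of $\bar F(x_\nu)\le\beta_n$ can therefore differ only if $|\log(\bar F(x_\nu)/\beta_n)|\le L^{-2}$.

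By (L), $\beta_n/\beta_{n'}\ge n'/n$ for $n<n'$. These exceptional $n$ thus have weight at most $2L^{-2}+e^{-S}$ in each block, and $O(1)$ in total. On $\Omega$, (3) consequently holds with the true coverage indicators, up to $O(1)$. The contribution of $\Omega^c$ to the expectation is $O(1/L)$.

*Step 3: from $z^{(j)}$ to $(a_n,R_n)$.* Let $n$ lie in block $j$. With probability at least $1-(K+1)/L$, the $K+1$ smallest of $U_1,\dots,U_n$ have indices at most $n_j$. The maximum and the first $K$ ratios are then unchanged since time $n_j$. Because $|t\varphi'(t)|\le1$, each coordinate of $a_n-a^{(j)}$ is then at most $\log(d_n/d_{n_j})$ in absolute value.

As $d_n$ is nondecreasing and at most $1+D$, replacing $\psi(z^{(j)})$ by $\psi(a_n,R_n)$ changes the expected sum by $O(1)$. A last incomplete block contributes $O(1/L)$. ■

**Lemma 3** *Let $n$ lie in the epoch. Suppose that, for some $b$ and $\xi\in(0,m_*^{1/4}]$,*
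$$|h(u)-b-\xi u|\le3\xi e^{-D}\tag{4}$$
*for $|u-\log n|\le D$. Then $\mathbb E[\chi_nY_n]=o(1)$, uniformly in such $n$ and $F$.*

**Proof** – Write $m=m_n$ and $k=k_n$. Both $k$ and $1/(n\beta_n)$ are at most $e^{D/2}$. Hence $\log(1/\beta_n)$ lies in the range of (4), and so do $-\log U_{i,n}$, $i\le k+1$, with probability tending to one.

By Rényi's representation, $k^{-1}\sum_{i\le k}\log(U_{k+1,n}/U_{i,n})$ is distributed as a mean of $k$ independent standard exponential variables. So (4) gives $\hat\xi_n/\xi=1+O_{\mathbb P}(k^{-1/2})$. Since $q_{n,\nu}\sim m/n$, (4) and (T) yield
$$\xi^{-1}\log\frac{G_{n,\nu}}{Q(\beta_n)}=\log\frac{q_{n,\nu}}{U_{m+1,n}}+o_{\mathbb P}(m^{-1/2}).\tag{5}$$

Now $\sqrt m\log(nU_{m+1,n}/m)$ is asymptotically standard normal, and $\sqrt m\log(nq_{n,\nu}/m)$ tends to the normal $\gamma_\nu$-quantile. Thus the indicator of $Q(\beta_n)\le G_{n,\nu}$ equals that of $U_{m+1,n}\le q_{n,\nu}$ with probability tending to one. Also $\varphi_n(G_{n,\nu})-T_n=O_{\mathbb P}(\xi m^{-1/2})=o_{\mathbb P}(1)$. Therefore
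$$\mathbb E[\chi_nY_n]=\mathbb E\big[\chi_n\,\psi((T_n,T_n),R_n)\,(\mathbf 1\{U_{m+1,n}\le q_{n,\nu}\}-\gamma_\nu)\big]+o(1).\tag{6}$$

The indicator $\chi_n$ depends only on the first $n'=n_{j-\ell}\le2ne^{-D}$ observations, where $j$ is the block of $n$. Let $U_1'<U_2'<\cdots$ be the ordered values of $U_{n'+1},\dots,U_n$. With probability at least $1-(m+1)n'/n\to1$, we have $U_{i,n}=U_i'$ for all $i\le m+1$.

Make this substitution in (6). The first two factors become measurable with respect to $\mathcal G=\sigma(U_1,\dots,U_{n'},U_1',\dots,U_{K+1}')$. Given $\mathcal G$, $U'_{m+1}$ is the $(m-K)$th smallest of $n-n'-K-1$ uniform variables on $(U'_{K+1},1)$. Since $\sqrt m\,n'/n\to0$ and $nU'_{K+1}=O_{\mathbb P}(1)$, it has the same normal limit conditionally. So $\mathbb P(U'_{m+1}\le q_{n,\nu}\mid\mathcal G)\to\gamma_\nu$ in probability, and (6) tends to zero. ■

### Proofs of the main results

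**Proof of Theorem 1** – Let $u^*\le\infty$ be the supremum of the $t\ge S-7D$ for which (4) holds on $[S-7D,t]$ with some $b$ and $\xi\in(0,m_*^{1/4}]$. This number is not random.

Suppose that $\Omega$ occurs and block $j$ is regular. By (b), $|\log\bar F(e^{b+\xi u})+u|\le2e^{-D}$ on the range of (1). If $u$ lies in that range at distance at least $1$ from its ends, then
$$\bar F\big(e^{b+\xi(u+3e^{-D})}\big)\le e^{-u}<\bar F\big(e^{b+\xi(u-3e^{-D})}\big),$$
which gives (4). Hence $S+j/L-6D-1\le u^*$. On $\Omega$, $\chi_n=1$ therefore implies $\log n\le u^*+6D+2$.

Lemma 3 applies whenever $\log n\le u^*-2D$. The sample sizes between these two bounds have weight $O(D)$. Thus $\sum n^{-1}|\mathbb E[\chi_nY_n]|=o(L)$ over the epoch. Together with Lemma 2, this shows that every partial sum of $n^{-1}\mathbb EY_n$ within the epoch is $o(L)$.

Consider now the epochs that meet a window $[N,N']$. The first has $L\le\lambda_N+1$. The intermediate ones are contained in the window. The last, if distinct from the first, is at most three times as long as its predecessor. Their log-lengths therefore add up to $O(\log(N'/N))$, which proves (ii) for monomials. The Stone–Weierstrass theorem extends (ii) to all continuous $\psi$. Part (i) follows by taking $\psi=1$ and subtracting, since $B_{n,1}\le B_{n,2}$.

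For (iii), fix a classical $F$. By (A.2), $h(u+1)-h(u)-\xi=O(e^{-\varepsilon u})$ for some $\varepsilon>0$. Summing and using (A.1) gives $h(u)=b+\xi u+O(e^{-\varepsilon u})$ for a constant $b$. Hence $\log\bar F(e^{b+\xi u})=-u+O(e^{-\varepsilon u})$.

As $D=o(S)$, these errors are $o(e^{-D})$ for $u\ge S-9D$. After a sufficiently close rational approximation of $(b,\xi)$, (b) shows that all blocks are regular on $\Omega$ for large $S$. Lemma 3 with $\psi=1$ gives the coverage, and (5) gives the length. ■

**Proof of Theorem 2** – We construct $F_i\in\mathcal C_0$ inductively, starting from $\bar F_0(x)=1/(1+x)$.

Given $F_{i-1}$, choose $M$ such that the log-length of $J_n$ exceeds $Mw_n$ with probability at most $i^{-2}$ for all large $n$. Let $N$ be large, along a subsequence on which $\lambda_N/\Delta_N\to\kappa$. Set
$$p=\beta_N,\qquad\delta=3Mw_N,\qquad N_i=\lfloor Ne^{-\lambda_N}\rfloor,\qquad N_i'=\lfloor1/(i^4p\delta^2)\rfloor.$$
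Then $\log(N_i'/N)=\Delta_N+O(1)\to\infty$ and $N_i\ge\sqrt N-1$. In particular, $[N_i,N_i']$ is a window.

We require $i\delta\le2^{-i}$, and $\bar F_{i-1}(x)=C/(1+x)$ wherever $\bar F_{i-1}(x)\le2p$. For $i\ge2$ we also require $2p\le2^{-i}\beta_{N'_{i-1}}$. All of this holds for large $N$.

For $1\le j\le i$, let $g_j$ be the continuous function with $g_j(0)=0$ and slopes $1+j\delta$, $1-j\delta$ and $1$ on $[0,p]$, $[p,2p]$ and $[2p,1]$. Let $F^{(j)}\in\mathcal C_0$ have survival function $g_j\circ\bar F_{i-1}$. Its chi-square divergence from $F_{i-1}$ is $2pj^2\delta^2$. By Pinsker's inequality, samples of size $n\le N_i'$ from these two laws are within $1/i$ in total variation.

For $n\ge N$, the target under $F^{(j)}$ is $C(1+j\delta)/\beta_n-1$. The logarithms of these $i$ targets are at least $\delta/2>Mw_n$ apart. Under $F_{i-1}$, the expected number of them in $J_n$ is therefore at most $2$. So there is a $j$ for which the coverage under $F^{(j)}$, averaged over $[N,N_i']$, is at most $3/i$. Put $F_i=F^{(j)}$.

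For $N_i\le n<N/2$ we have $\beta_n>2p$. The target is then unchanged, and the coverage under $F_i$ is at most $\gamma+1/i+o(1)$. The range $[N/2,N]$ has bounded weight. Taking $N$ large enough, the average coverage over $[N_i,N_i']$ under $F_i$ is at most $\gamma\kappa/(1+\kappa)+5/i$.

The modifications move to infinity, so the $F_i$ converge to a continuous $F$. For $n\le N_i'$, the laws $F$ and $F_i$ have the same target, and their samples are within $2^{-i}$ in total variation. This gives the stated bound.

Finally, step $i$ multiplies the survival function by a factor in $[1,1+2^{-i}]$ that is constant for large $x$. Hence $(1+x)\bar F(x)$ has a finite positive limit, which gives (A.1). ■

**Proof of Corollary 1** – Theorem 2 shows that (a) implies (b). Conversely, take $m_n=\lceil w_n^{-2}\rceil$ and $k_n=\lceil\{m_n/(n\beta_n)\}^2\rceil$. Then $\log\{k_n/(n\beta_n)\}=O(\Delta_n)$, so (b) implies (T), and Theorem 1 gives (a). ■

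**Proof of Proposition 1** – (i) We have
$$\operatorname{Sc}(a,T)=\frac2{1-\gamma}\sum_{\nu=1}^2(a_\nu-T)\big(\mathbf 1\{T\le a_\nu\}-\gamma_\nu\big).$$
The $\nu$th summand is convex in $a_\nu$, with subgradient $\mathbf 1\{T\le a_\nu\}-\gamma_\nu$. Hence
$$\operatorname{Sc}(a_n,T_n)-\operatorname{Sc}(f(R_n),T_n)\le\frac2{1-\gamma}\sum_\nu\big(a_{n,\nu}-f_\nu(R_n)\big)\big(\mathbf 1\{T_n\le a_{n,\nu}\}-\gamma_\nu\big).$$
Apply Theorem 1(ii) with $\psi(a,r)=a_\nu-f_\nu(r)$.

Statements that are uniform over windows also hold for $\operatorname{Av}_2^N$: use the window $[N_0,N]$ with $N_0$ fixed and large.

(ii) Let $\tau_n=d_n^{-1}\log(Q(\beta_n)/X_{n,n})$, and fix $K\ge1$. For $n\ge e^{K+1}$, on the event $|\log(nU_{1,n})|\le K$,
$$|\tau_n|\le t_n:=d_n^{-1}H_F\big([\log n-K,\ \log n+Kd_n)\big).$$
Consider the $n$ for which this interval contains a given point, and let $n_0$ be the smallest. They satisfy $\log n\le\log n_0+2Kd_{n_0}$ and $d_n\ge d_{n_0}$. Hence the sum of $1/(nd_n)$ over them is at most $3K$.

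Markov's inequality gives $h(u)\le u/p+O(1)$, and $d_N=o(\log N)$ by (T). By Fubini's theorem, the logarithmic averages of $t_n$ have upper limit at most $3K/p$. Since $\log(nU_{1,n})$ is tight,
$$\lim_{M\to\infty}\limsup_N\operatorname{Av}_2^N\mathbb P(|\tau_n|>M)=0.$$

Let $\psi$ be a continuous function of $a_2$ with values in $[0,1]$, equal to $0$ below $\varphi(M)$ and to $1$ above $\varphi(2M)$. By Theorem 1(ii),
$$(1-\gamma_2)\operatorname{Av}_2^N\mathbb E\psi=\operatorname{Av}_2^N\mathbb E\big[\psi\,\mathbf 1\{Q(\beta_n)>B_{n,2}\}\big]+o(1)\le\operatorname{Av}_2^N\mathbb P(\tau_n>M)+o(1).$$
This controls large values of $B_{n,2}$. The same argument with $\gamma_1$ controls small values of $B_{n,1}$. ■

**Proof of Corollary 2** – Fix $\varepsilon>0$, a large integer $i$, and a large $\tau$ with $\sup_u|g(u+\tau)-g(u)|\le\varepsilon$. Put $i'=\lceil ce^\tau\rceil$, $i''=\lceil ie^\tau\rceil$ and
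$$\tilde Q_n=X_{n-i+1,n}\,X_{n-i'+1,n}/X_{n-i''+1,n}.$$
With $u_l=-\log U_{l,n}$,
$$\log\frac{\tilde Q_n}{Q(\beta_n)}=\{h(u_{i'})-h(u_{i''})\}-\{h(-\log\beta_n)-h(u_i)\}.$$
If $i$, $\tau$ and then $n$ are large, $u_{i'}+\tau+\log\beta_n$ and $u_{i''}+\tau-u_i$ are arbitrarily small with high probability. Since $g$ is uniformly continuous, the displayed quantity is at most $3\varepsilon$ in absolute value with probability at least $1-\varepsilon$.

The finitely many ratios involved are bounded away from zero in probability. After truncating them from below, $\varphi_n(\tilde Q_n)$ equals a fixed continuous function of $R_n$, up to $o(1)$, with probability at least $1-\varepsilon$. Apply Proposition 1(i) to the corresponding degenerate interval, and let $\varepsilon\to0$. The averaged score of $I_n$ tends to zero.

The result follows because $\operatorname{Sc}(a,T)\ge\max_\nu|a_\nu-T|$, $d_n$ is bounded, and $T_n$ is bounded away from $0$ and $1$ in probability. ■

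**Proof of Theorem 3** – *Upper bounds.* Suppose that the laws in Definition 2 converge to $\Pi$ along $t=\log N$, for $N$ in some subsequence. Draw $n\le N$ with probability proportional to $1/n$, independently of the data. By joint continuity of the shift, $\theta_{\log n}H_F$ converges in law to $\Pi$.

Represent $U_{i,n}$ as $\Gamma_i/\Gamma_{n+1}$. Then
$$-\log U_{i,n}=\log n-\log\Gamma_i+o_{\mathbb P}(1),\qquad-\log\beta_n=\log n-\log c+o_{\mathbb P}(1).$$
A stationary random measure almost surely has no atom at a given point. The continuous mapping theorem therefore gives $(R_n,T_n)\to(R,T)$ in law.

By Proposition 1(i), the upper limit of the averaged score along the subsequence is at most $\mathbb E\operatorname{Sc}(f(R),T)$ for every continuous $f$. Continuous maps into $\mathcal T$ are $L^1$-dense among measurable ones, and the score is Lipschitz. This upper limit is thus at most $V_c(\Pi)$, which proves the upper bound in (ii).

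Under a moment condition, $h(u)=O(u)$. The laws in Definition 2 then give bounded expected mass to each compact set, so they are tight. Every subsequence has a further convergent subsequence, and (i) follows.

*Lower bound.* Draw $H$ from an ergodic $\Pi$, and let $F$ have $h(u)=H([0,u))$. By the ergodic theorem, $F\in\mathcal F(\Pi)$ almost surely.

Fix $n$ and put $H'=\theta_{\log\Gamma_{n+1}}H$. By stationarity, $H'$ has law $\Pi$ and is independent of $(\Gamma_i)$. Define $(R,T)$ from $H'$, with coordinates $R=(r_i)_{i\ge1}$ and $r_0=1$. Then
$$\log X_{n-i+1,n}=H'\big([-\log\Gamma_{n+1},-\log\Gamma_i)\big)=\log(r_{i-1}/r_n).$$
The whole sample is therefore a function of $R$ and an independent random permutation. Moreover,
$$\log(Q(\beta_n)/X_{n,n})=H'(-\log(\beta_n\Gamma_{n+1}))-H'(-\log\Gamma_1),$$
and $\beta_n\Gamma_{n+1}\to c$. So $T_n-T\to0$ in probability.

Consequently, every procedure has expected score at least $V_c(\Pi)-o(1)$ at sample size $n$, where the expectation includes $H$. Average over $n$. As the score is bounded, the reverse Fatou lemma shows that the supremum over $\mathcal F(\Pi)$ in (ii) is at least $V_c(\Pi)$.

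*Part (iii).* By the ergodic theorem, $H([0,t))/t$ and $H([-t,0))/t$ have the same finite almost sure limit $\xi_H$. The first limit gives $T\to\varphi(\xi_H)$ as $c\to0$. The second gives $\xi_H=-\lim_i\log r_i/\log i$, so $\xi_H$ is a function of $R$. The degenerate interval at $\varphi(\xi_H)$ then has expected score tending to zero, by bounded convergence. ■
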